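# Squaring, shared pools, and the stability of recurrent divisive normalization under time-varying input

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent circuit that processes sequences must remain stable while its input changes. For circuits that implement divisive normalization (DN), such as ORGaNICs, the known unconditional guarantee is local stability under constant input. We study a stronger property, *reliability*: perturbations and backpropagated gradients decay exponentially along the response to every bounded signed input. Our main result does not depend on a particular circuit model. Consider DN with exponent $p>1$ and an irreducible weight matrix on at least three neurons, and any $C^1$ circuit that computes it by feedback from stable interneurons. Unless $p=2$ and the weight matrix has rank one, some bounded input produces exploding gradients once the principal neurons are slow enough. The proof rests on the Blaschke–Kakutani characterization of ellipsoids. Conversely, for one shared quadratic pool, ORGaNICs with identity recurrence and a logarithmic interneuron are reliable for all time constants. We then prove that standard ORGaNICs with identity recurrence are reliable for every nonnegative weight matrix if inhibition is slow enough for the input amplitude. The condition and the gradient bound are explicit and dimension-free. Finally, for positive, pairwise nonproportional pools and recurrent matrices of norm at most one, we determine exactly which power-law ORGaNICs slow inhibition can make reliable, assuming that principal neurons sharing a pool share a time constant.

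## 1 Introduction

Divisive normalization describes a wide range of neural responses by one rule: the drive to each neuron is divided by the pooled activity of a population [1]. The rule has two structural ingredients, an exponent $p$ and a weight matrix $W$. Models of visual cortex usually take $p\approx2$ and fit $W$ to data. In machine learning, root-mean-square normalization takes $p=2$ and lets all units share one pool [2].

ORGaNICs compute DN by recurrent feedback [3, 4]. Rawat, Heeger and Martiniani [5] proved that, with identity recurrent weights and $p=2$, the normalization fixed point is locally stable for all parameters. They attributed to this stability the fact that the circuit can be trained without gradient clipping. However, gradients are propagated along the response to a changing input, and a theorem about fixed points does not control them. This leaves open which normalization circuits are stable along all their responses, and whether any are so unconditionally.

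Here we address both questions for signed inputs and $p>1$. In Section 4 we consider all feedback circuits whose interneurons are stable when the principal neurons are clamped. For irreducible $W$ and at least three principal neurons, unconditional reliability forces $p=2$ and $\operatorname{rank}W=1$. No choice of such interneurons or of recurrent weights avoids this obstruction. For a single shared quadratic pool we give an unconditionally reliable circuit, and show that its interneuron nonlinearity is the only one in the ORGaNICs family that works.

Other pools therefore need a condition on the time constants. In Section 5 we give one for $p=2$ and identity recurrence, valid for every $W\ge0$, and show that its dependence on input amplitude has the optimal order. In Section 6 we allow general recurrent weights, under the norm bound used in [5] and the conditions on the pools listed in the abstract. Slow inhibition then succeeds at every amplitude exactly when $p=2$ and the recurrent matrix stays within pools, is self-adjoint for every pool, and has positive spectrum.

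## 2 Related Work

**Stability of normalization circuits:** Besides the local theorem above, [5] analyzes the two-dimensional circuit with any positive recurrent weight. Morone et al. [6] show that normalization can stabilize random recurrent networks beyond the linear stability limit. McClain et al. [7] analyze fixed points and weak-noise fluctuations for a shared gain with symmetric recurrence. These results do not cover arbitrary time-varying input. The closest precedent for our unconditionally reliable circuit is the whitening network of Duong et al. [8], whose gains are Lagrange multipliers, updated additively and slowly from squared responses.

**Stability of driven networks:** Reliability is a uniform version of the echo state property [9], and we establish it by contraction analysis [10, 11]. Contraction criteria are known for additive firing-rate networks [12, 13], but do not cover multiplicative feedback with unbounded gain. In general, stability under all constant inputs does not imply stability under periodic ones [14]. Our impossibility proof uses three classical tools: a trace argument for matrix semigroups [15], the invariant norm of a bounded semigroup [16], and the characterization of Euclidean norms by projections [17, 18].

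## 3 Model description

Fix $p>1$, a nonnegative matrix $W$ and a positive vector $v$. The normalization of a gated input drive $c\in\mathbb R^n$ is
$$N(c)_i=\frac{c_i}{\big(v_i+\sum_jW_{ij}|c_j|^p\big)^{1/p}}.\tag{1}$$
As in [5], $N(c)$ is a signed membrane potential, the two signs representing complementary receptive fields, and $v=(b_0\sigma)^p$ sets the semisaturation. We write $D(x)$ for the diagonal matrix with diagonal $x$, $\langle\cdot\rangle$ for an average over one period, and $\phi(s)=|s|^{p-2}s$. Scalar functions act on vectors entrywise.

ORGaNICs with $n$ principal neurons and $m$ inhibitory neurons, or *pools*, obey
$$\begin{aligned}\tau_j\dot y_j&=-y_j+c_j(t)+(1-g_{[j]})(Ry)_j,\\ \theta_k\dot a_k&=-a_k+v_k+\sum_jW_{kj}|u_j|^p,\qquad g_k=a_k^{1/p},\quad u_j=g_{[j]}y_j.\end{aligned}\tag{2}$$
Here $R$ is the recurrent matrix, $W$ is $m\times n$, and $[j]$ is the pool that gates neuron $j$. Every pool gates at least one neuron. The state space is the convex, forward-invariant set $\{a\ge v\}$.

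When $m=n$, $[j]=j$ and $R=I$, the fixed point has $y=N(c)$. The main model of [5] has $m=n$ and $p=2$. Its other power-law versions reduce to (2) by a change of variable and a rescaling of $\theta$. The case $m=1$ is a *shared pool*.

More generally, a *feedback circuit* is a system
$$\tau\dot y=c(t)-\Psi(y,x),\qquad \dot x=F(y,x),\tag{3}$$
where $\Psi,F$ are $C^1$ on an open set and $x$ collects finitely many interneuron variables. The input reaches only the principal neurons. The circuit *implements* $N$ if, for every constant $c$, it has a fixed point $(N(c),X(c))$, continuous in $c$, at which the matrix $F_x=\partial F/\partial x$ is Hurwitz. This last condition says that the interneurons are stable when $y$ is clamped. It holds for (2) with $R=I$, where $F_x$ has nonnegative off-diagonal entries and maps the positive vector $a$ to $-v/\theta$.

Let $\Phi(t,s)$ be the derivative of the state at time $t$ with respect to the state at time $s$. Backpropagation through time multiplies by its transpose. An input has *amplitude* $C$ if it is continuous and $|c_j(t)|\le C$ for all $j,t$.

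**Definition 3.1.** A circuit is *reliable at amplitude $C$* if, for each compact set of initial states, all responses to inputs of amplitude $C$ stay in one compact set and satisfy
$$\|\Phi(t,s)\|\le Ke^{-\gamma(t-s)}\qquad(0\le s\le t)$$
with common constants $K,\gamma>0$. It *explodes at amplitude $C$* if $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|>0$ along some response to some such input.

On a convex state space, reliability makes any two responses to the same input converge exponentially, by integration along the segment between their initial states. By variation of constants, it also bounds parameter gradients uniformly in time.

All our examples of explosion use one device. We prescribe $y(t)$ or $u(t)$, solve for the interneurons, and read off $c(t)$ from the first equation.

## 4 Stability analysis of arbitrary feedback circuits

**Theorem 4.1.**

*(a) Let $n\ge3$, $p>1$, $v>0$, and let $W\ge0$ be irreducible. Suppose that $p\ne2$ or $\operatorname{rank}W>1$. For every feedback circuit implementing $N$, there is an amplitude at which it explodes for all sufficiently large $\tau$.*

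*(b) Let $p=2$, $W=\beta w^\top$ and $v=v_0\beta$, with $\beta,w,v_0$ positive. In any dimension, the circuit*
$$\tau_j\dot y_j=c_j-\sqrt{\beta_j}\,g\,y_j,\qquad\theta\dot g=\frac{v_0}{g^2}-1+\sum_jw_j\beta_jy_j^2\tag{4}$$
*implements $N$. On the invariant set $g\ge\sqrt{v_0}$, it is reliable at every amplitude for all $\tau_j,\theta>0$.*

Part (a) is proved in Appendix A. When the principal neurons are slow, their perturbations obey $\xi'=-DN(c)^{-1}\xi$, whatever the interneurons are. A strong input in direction $u$ then acts on perturbations as a projection with kernel $u$, and a changing input composes these projections in any order. If no composition is unstable, a single norm makes all of them nonexpansive. In dimension at least three that norm must be Euclidean, and this forces $p=2$ and rank one.

*Proof of (b).* The fixed point has $g^2=v_0+\sum_jw_jc_j^2$, so $y=N(c)$, and $\partial\dot g/\partial g<0$. Dividing the $j$th equation by $\sqrt{\beta_j}$ and renaming parameters reduces to $\beta=\mathbf 1$.

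Put $|y|_w^2=\sum_jw_jy_j^2$. Then
$$\frac{d}{dt}\Big(\sum_jw_j\tau_jy_j^2+\frac\theta2g^2\Big)=2\sum_jw_jc_jy_j-g|y|_w^2-g+\frac{v_0}g.$$
For bounded inputs and $g\ge\sqrt{v_0}$, this is negative outside a bounded set. Responses from a compact set are therefore uniformly bounded.

For an infinitesimal perturbation $(\xi,\delta g)$, the cross terms cancel:
$$\frac{d}{dt}\Big(\sum_jw_j\tau_j\xi_j^2+\frac\theta2\,\delta g^2\Big)=-2g|\xi|_w^2-\frac{2v_0}{g^3}\,\delta g^2.\tag{5}$$
Since $g$ is bounded above and below, the decay is exponential. ∎

Circuit (4) belongs to the most general family in Appendix A of [5], which allows any interneuron firing rate $g=h(\log a)$. For one neuron, with $x=\log a$, that family reads
$$\tau\dot y=c-gy,\qquad\theta\dot x=\frac v{g^p}-1+|y|^p,\qquad g=h(x)\ge v^{1/p}.\tag{6}$$
Standard ORGaNICs have $p=2$ and $h(x)=e^{x/2}$, whereas (4) has $h(x)=x$. In Appendix B we show that the logarithmic firing rate is forced.

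**Theorem 4.2.** *Let $p>1$, and let $h$ be a $C^1$ map from an open interval onto $(0,\infty)$ with $h'>0$. Circuit (6) is reliable at every amplitude for all $\tau,\theta,v>0$ if and only if $p=2$ and $h$ is affine. The standard circuit explodes at some amplitude whenever $\tau/(\theta\sqrt v)$ exceeds an absolute constant.*

## 5 Stability analysis of ORGaNICs with identity recurrence

We now return to (2) with $p=2$, $R=I$ and any $W\ge0$. Suppose that $|c_j(t)|\le C_j$, with $C_j>0$. Define the ratio of time constants $\epsilon$, and choose a bound $S>0$ on the pooled input energy, by
$$\epsilon=\max_{j,k}\frac{\tau_j}{\theta_k\sqrt{v_{[j]}}},\qquad\sum_jW_{kj}C_j^2\le Sv_k\quad\text{for all }k.$$
We measure a perturbation $(\xi,\delta g)$ by the largest of the numbers $g_{[j]}|\xi_j|/C_j$ and $|\delta g_k|/g_k$.

**Theorem 5.1.** *Let $p=2$, $R=I$ and $\epsilon(1+S)\le\frac12$. There is a compact forward-invariant set, containing the rest state $(0,v)$, that every response to such inputs enters. The entry time is uniform over these inputs and over compact sets of initial states. Inside this set,*
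$$\|\Phi(t,s)\|\le4\exp\Big(-\frac{t-s}{2(1+2S)\max_k\theta_k}\Big).$$
*In particular, if every $C_j=C$, the circuit is reliable at amplitude $C$.*

The proof (Appendix C) assigns to each pool the perturbation energy
$$H_k=\delta g_k^2+\frac1{\theta_k}\sum_jW_{kj}\tau_jg_{[j]}\xi_j^2\tag{7}$$
and shows that
$$\theta_k\dot H_k\le-H_k+\sum_jW_{kj}y_j^2H_{[j]}.\tag{8}$$
The right side is that of the equation for $a_k$, with the source $v_k$ removed. The energy must therefore shrink relative to the pool activity, whatever $y(t)$ does.

The dependence on $S$ disappears for a shared pool, but is necessary in general.

**Theorem 5.2.** *Let $p=2$ and $R=I$.*

*(a) A shared pool with positive weights is reliable at every amplitude if $\epsilon<6\sqrt3$.*

*(b) Let $m=n=2$, $[j]=j$, $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\tau_j=1$, $v_k=\frac12$ and $\theta_k=\theta$. There is a constant $K$ such that the circuit explodes at amplitude $K\sqrt\theta$ for all large $\theta$.*

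In (b), $\epsilon\to0$ while $\epsilon S$ is constant. The requirement $\epsilon=O(1/S)$ in Theorem 5.1 thus has the optimal order.

## 6 Stability analysis of ORGaNICs with general recurrence

We next ask which exponents and recurrent matrices slow inhibition can accommodate.

**Theorem 6.1.** *In (2), fix $p>1$, $v>0$, and time constants $\tau_j$ that depend only on $[j]$. Let $W$ have positive entries and pairwise nonproportional rows. Suppose that $R$ has no real eigenvalue greater than one, as holds when $\|R\|_2\le1$. Consider the conditions:*

1. *$p=2$;*
2. *$R_{ij}=0$ whenever $[i]\ne[j]$;*
3. *$W_{ki}R_{ij}=W_{kj}R_{ji}$ for all $i,j,k$;*
4. *all eigenvalues of $R$ are positive.*

*If all four hold, then for every $C$ there is $\theta_0$ such that the circuit is reliable at amplitude $C$ whenever $\min_k\theta_k\ge\theta_0$.*

*If any fails, then for every $\theta_0>0$ there is $C$ such that the circuit explodes at amplitude $C$ whenever $\min_k\theta_k\ge\theta_0$.*

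With one pool per neuron, the admissible matrices $R$ are diagonal. With one uniform shared pool, they are the symmetric matrices with spectrum in $(0,1]$.

The proof is in Appendix D. Intuitively, stronger inhibition removes the mean of a rapidly varying potential but hardly changes its fluctuations. Removing the mean always lowers $\langle y^2\rangle$. For $p\ne2$ it can raise $\langle|y|^p\rangle$, so that inhibition excites its own pool. Asymmetric recurrence has the same effect on oscillations with suitable phases.

## 7 Discussion

**Summary:** Stability under changing input constrains the normalization equation itself. In the setting of Theorem 4.1, unconditional reliability requires squaring and rank-one weights, and a shared quadratic pool achieves it. Tuned or local pools remain possible in standard ORGaNICs with identity recurrence, provided inhibition is slow enough for the input range.

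**Feedback:** The obstruction comes from feedback. The feedforward circuit $\theta\dot a=-a+v+W|c|^p$, $\tau\dot y=c-D(a^{1/p})y$ also computes (1). Its linearization is triangular, so it is reliable for all $p$ and $W$.

**Interpretability:** For $\beta=\mathbf 1$, circuit (4) descends in $y$ and ascends in $g$ on the convex–concave function
$$\mathcal L(y,g)=g|y|_w^2-2\sum_jw_jc_jy_j-g-\frac{v_0}g.$$
This gives the circuit a global normative principle, and (5) is the classical monotonicity of saddle flows [19].

**Limitations:** The negative results use designed signed inputs, which may be large, and concern particular responses. They do not show that gradients explode on typical data. Theorem 5.1 agrees with the report in [5] that slower inhibitory neurons train better. However, the models trained there also use rectified recurrence, state-dependent input gates and Euler steps, which we do not treat. The conjecture in [5] on fixed points under constant input is a separate question.

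**Future work:** Theorem 4.1 leaves open rank-one weights with $v$ not proportional to $\beta$. A classification for nonnegative inputs also remains to be found.

## References

[1] M. Carandini and D. J. Heeger. Normalization as a canonical neural computation. *Nat. Rev. Neurosci.* 13:51–62, 2012.

[2] B. Zhang and R. Sennrich. Root mean square layer normalization. *NeurIPS*, 2019.

[3] D. J. Heeger and W. E. Mackey. Oscillatory recurrent gated neural integrator circuits (ORGaNICs), a unifying theoretical framework for neural dynamics. *PNAS* 116:22783–22794, 2019.

[4] D. J. Heeger and K. O. Zemlianova. A recurrent circuit implements normalization, simulating the dynamics of V1 activity. *PNAS* 117, 2020.

[5] S. Rawat, D. J. Heeger and S. Martiniani. Unconditional stability of a recurrent neural circuit implementing divisive normalization. *NeurIPS*, 2024. arXiv:2409.18946.

[6] F. Morone, S. Rawat, D. J. Heeger and S. Martiniani. Stabilization of recurrent neural networks through divisive normalization. *PNAS* 123:e2601841123, 2026.

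[7] K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger and F. Morone. A minimal mechanism to generate long timescales without fine tuning. arXiv:2608.21586, 2026.

[8] L. R. Duong, D. Lipshutz, D. J. Heeger, D. B. Chklovskii and E. P. Simoncelli. Adaptive whitening in neural populations with gain-modulating interneurons. *ICML*, 2023.

[9] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

[10] W. Lohmiller and J.-J. Slotine. On contraction analysis for non-linear systems. *Automatica* 34:683–696, 1998.

[11] F. Forni and R. Sepulchre. A differential Lyapunov framework for contraction analysis. *IEEE Trans. Automat. Control* 59:614–628, 2014.

[12] L. Kozachkov, M. Ennis and J.-J. Slotine. RNNs of RNNs: recursive construction of stable assemblies of recurrent neural networks. arXiv:2106.08928.

[13] V. Centorrino, A. Gokhale, A. Davydov, G. Russo and F. Bullo. Euclidean contractivity of neural networks with symmetric weights. arXiv:2302.13452.

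[14] E. D. Sontag. An observation regarding systems which converge to steady states for all constant inputs, yet become chaotic with periodic inputs. arXiv preprint, 2009.

[15] H. Radjavi and P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.

[16] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.* 22:379–381, 1960.

[17] S. Kakutani. Some characterizations of Euclidean space. *Japan. J. Math.* 16:93–97, 1939.

[18] R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* 53:559–564, 1947.

[19] K. J. Arrow, L. Hurwicz and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

## Appendix A: Impossibility theorem

With $a=v+W|c|^p$, differentiating (1) gives
$$DN(c)=D(a^{-1/p})\big(I-D(c/a)\,W\,D(\phi(c))\big).\tag{9}$$
The subtracted matrix has the same spectrum as $D(a)^{-1}WD(|c|^p)$, which is nonnegative with row sums below one. Hence $J(c)=DN(c)^{-1}$ exists. Theorem 4.1(a) follows from the next two lemmas.

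### A.1 Eliminating the interneurons

**Lemma A.1.** *Suppose that some product $e^{-s_rJ(c^r)}\cdots e^{-s_1J(c^1)}$, with all $s_l>0$, has spectral radius greater than one. Then every feedback circuit implementing $N$ explodes at a fixed amplitude for all large $\tau$.*

*Proof.* By the implicit function theorem, $X$ is $C^1$. Differentiating $F(N,X)=0$ and $\Psi(N,X)=c$ gives, at the fixed points,
$$\Psi_y-\Psi_xF_x^{-1}F_y=J(c).\tag{10}$$
Choose a smooth periodic path $\bar c(s)$ that rests at $c^l$ for time $s_l$. If the transitions are short, the period matrix $M$ of $\xi'=-J(\bar c(s))\xi$ has spectral radius greater than one.

In the time $s=t/\tau$, prescribe $y=N(\bar c)$ and solve $x'=\tau F(y,x)$ from $X(\bar c(0))$. Along the loop of fixed points, there is a smooth periodic $Q(s)\succ0$ with $QF_x+F_x^\top Q\preceq-I$. To obtain it, solve the Lyapunov equation with right side $-2I$ and mollify. While $\tilde x=x-X(\bar c)$ is small,
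$$(\tilde x^\top Q\tilde x)'\le-\tfrac\tau2|\tilde x|^2+O(|\tilde x|).$$
Thus $\tilde x=O(1/\tau)$ for all $s\ge0$. The input $c=y'+\Psi(y,x)$ produces this response and is bounded independently of large $\tau$.

Perturbations of the response obey
$$\xi'=-\Psi_y\xi-\Psi_x\zeta,\qquad\zeta'=\tau(F_y\xi+F_x\zeta).$$
As $\tau\to\infty$, the partial derivatives converge uniformly to their periodic values on the loop. The same $Q$ bounds the propagator of $\zeta'=\tau F_x\zeta$ by $O(e^{-\kappa\tau(s-s')})$, for some $\kappa>0$.

Start from a unit perturbation at the beginning of any period. Variation of constants and Gronwall's inequality bound $\xi$, $\zeta$ and $\xi'$ over that period, uniformly in $\tau$. The propagator bound then gives $\zeta+F_x^{-1}F_y\xi\to0$ after an initial layer of vanishing length. By (10), the one-period transition matrices converge, uniformly over periods, to
$$(\xi,\zeta)\mapsto(M\xi,\,-F_x^{-1}F_yM\xi).$$

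This map has spectral radius greater than one. Split the space into its generalized eigenspaces of largest modulus and the remaining ones. In adapted norms, the cone in which the first component dominates is preserved and uniformly expanded by all sufficiently close matrices. Their products therefore grow exponentially. ∎

### A.2 The invariant norm

We use the following form of the Blaschke–Kakutani theorem [17, 18].

*If a real normed space has finite dimension at least three, and every line through the origin is the kernel of a linear projection of norm one, then its norm comes from an inner product.*

This follows from the usual three-dimensional statement, which assumes a norm-one projection onto every plane. Our hypothesis passes to three-dimensional subspaces, and taking adjoints gives the usual hypothesis in their duals.

**Lemma A.2.** *Let $n\ge3$ and let $W$ be irreducible. If every product in Lemma A.1 has spectral radius at most one, then $p=2$ and $\operatorname{rank}W=1$.*

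*Proof. Step 1: projections.* Let $u\in\mathbb R^n$ have no zero entry, and put $z=|u|^p$ and $\alpha=Wz$. Define
$$P_\delta=D(\alpha+\delta v)^{-1}WD(z).$$
The matrix $P_0$ is irreducible and stochastic. Let $\pi>0$ be its stationary distribution. As $\delta\downarrow0$, the Perron root $r_\delta<1$ of $P_\delta$ tends to the simple eigenvalue $1$, so
$$(1-r_\delta)(I-P_\delta)^{-1}\to\mathbf 1\pi^\top.$$
With $\delta=\Lambda^{-p}$, equation (9) gives
$$J(\Lambda u)=\Lambda\,D(u)(I-P_\delta)^{-1}D(u)^{-1}D\big((\alpha+\delta v)^{1/p}\big).$$
Hence, as $\Lambda\to\infty$, positive multiples of $J(\Lambda u)$ converge to $u\omega^\top$, where
$$\omega_j\propto\pi_j\alpha_j^{1/p}/u_j,\qquad\omega^\top u=1.\tag{11}$$
As $s\to\infty$, the matrix $e^{-su\omega^\top}$ tends to the projection $\Pi_u=I-u\omega^\top$. Let $\mathcal G$ be the semigroup generated by $I$ and all $\Pi_u$. By continuity of the spectral radius, each of its elements has spectral radius at most one, and therefore trace at most $n$ in modulus.

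*Step 2: $\mathcal G$ is bounded.* For a diagonal sign matrix $\Sigma$, we have $\Pi_{\Sigma u}=\Sigma\Pi_u\Sigma$. The linear span of $\mathcal G$ is thus an algebra containing every $\Sigma u\omega^\top\Sigma$. For $i\ne j$, averaging these matrices with weights $\Sigma_{ii}\Sigma_{jj}$ gives
$$Z_{ij}=u_i\omega_j\,e_ie_j^\top+u_j\omega_i\,e_je_i^\top.$$
For distinct $i,j,k$, the product $Z_{ij}Z_{jk}$ is a nonzero multiple of $e_ie_k^\top$. So the span is the full matrix algebra. Each entry of $M\in\mathcal G$ is then a fixed linear combination of traces $\operatorname{tr}(MM')$ with $M'\in\mathcal G$. This proves boundedness.

*Step 3: the norm is Euclidean.* Define $\|\xi\|=\sup_{M\in\mathcal G}|M\xi|_2$. This norm is invariant under sign changes, and $\|\Pi_u\|=1$. By taking limits, every line is the kernel of a projection of norm one. The Blaschke–Kakutani theorem and sign invariance give $\|\xi\|^2=\sum_jq_j\xi_j^2$, with $q_j>0$.

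Projections of norm one are now orthogonal, so $\omega_j\propto q_ju_j$. Comparing with (11),
$$\Big(\frac{q_j\pi_i}{q_i\pi_j}\Big)^p=\frac{z_i^2\,\alpha_j}{z_j^2\,\alpha_i}\qquad\text{for all }z>0.\tag{12}$$

*Step 4: solving (12).* The ratio $\pi_i/\pi_j$ is a rational function of $z$, and each $\alpha_i$ is a nonzero linear form. Restrict (12) to a generic line meeting the positive orthant and take logarithmic derivatives. This gives an identity of rational functions. Comparing residues shows that the order of the right side of (12) along any hyperplane belongs to $p\mathbb Z$.

Suppose that $\alpha_i$ and $\alpha_j$ are not proportional. The order along $\alpha_j=0$ is $3$ if $\alpha_j\propto z_i$, is $-1$ if $\alpha_j\propto z_j$, and is $1$ otherwise. Since $p>1$, only the first case is possible. By symmetry, $\alpha_i\propto z_j$. Rows $i$ and $j$ of $W$ are then supported in $\{i,j\}$, which contradicts irreducibility for $n\ge3$.

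Thus $W=\beta w^\top$, and irreducibility makes both vectors positive. Then $\pi_j\propto w_jz_j$, so (12) says that $(z_i/z_j)^{p-2}$ is constant. Hence $p=2$. ∎

## Appendix B: Uniqueness of the logarithmic interneuron

**Lemma B.1.** *If $p\ne2$, there are smooth functions $\psi$ of period one, with $\langle|\psi|^p\rangle=1$, for which $\langle\psi\rangle\langle\phi(\psi)\rangle$ is negative and arbitrarily close to zero.*

*Proof.* Let $\psi$ equal $2$ for a fraction $\nu$ of the period and $-1$ otherwise. The two averages increase with $\nu$, and vanish at $1/3$ and $1/(1+2^{p-1})$ respectively. Choose $\nu$ between these values and close to $1/3$, then smooth and rescale. ∎

*Proof of Theorem 4.2.* Sufficiency is Theorem 4.1(b). For necessity, set $\theta=1$ and suppose that $p\ne2$ or $h$ is not affine. We first find smooth periodic $y,x$ with
$$\dot x=|y|^p-1,\qquad\langle\phi(y)\rangle\,\langle h'(x)y\rangle<0.\tag{13}$$
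If $h$ is affine, use Lemma B.1 with a short period.

Otherwise, choose $x_1,x_2$ with $h'(x_1)\ne h'(x_2)$. There are $T_1,T_2>0$ such that $T_1-T_2$ and $h'(x_1)T_1-h'(x_2)T_2$ have opposite signs. Hold $(y,x)=(1,x_1)$ for time $T_1$ and $(-1,x_2)$ for time $T_2$. Join these phases by fixed intervals on which $y=0$ or $y=2$. Multiplying $T_1,T_2$ by a large factor gives (13). The strict inequality survives smoothing $y$ and rescaling it so that $\langle|y|^p\rangle=1$.

Now fix $u=h(x)y$. At $v=0$, the function $x$ is a periodic solution of
$$\dot x=(v+|u|^p)/h(x)^p-1$$
with multiplier less than one. It therefore persists for small $v>0$. Setting $y=u/h(x)$ and $c=\tau\dot y+u$ gives a periodic response of (6) for every $\tau$. Its perturbations obey
$$\tau\dot\xi=-g\xi-h'(x)y\,\zeta,\qquad\dot\zeta=p\phi(y)\xi-\kappa\zeta,\qquad\kappa=pvh'(x)/g^{p+1}>0.$$

Let $L$ be the period, and let $r$ be the periodic solution of $\dot r=p\phi(y)-\kappa r$. At $1/\tau=0$, the solution $(1,r)$ has the simple multiplier $1$. For large $\tau$, that multiplier becomes
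$$1-\frac L\tau\,\langle g+h'(x)yr\rangle+o(1/\tau).$$
Variation of constants gives $\langle\kappa\rangle r\to p\langle\phi(y)\rangle$ uniformly as $v\to0$. By (13), the average in the multiplier then tends to $-\infty$. So, for a small fixed $v$, the multiplier exceeds one for all large $\tau$.

For the standard circuit, rescaling $t$, $a$ and $c$ leaves $\tau/(\theta\sqrt v)$ as the only parameter. This proves the last assertion. ∎

## Appendix C: Contraction with identity recurrence

For use in Appendix D, we prove Theorem 5.1 with an extra leak $\ell_j\ge0$:
$$\tau_j\dot y_j=c_j-(g_{[j]}+\ell_j)y_j.\tag{14}$$
In expressions for neuron $j$, unindexed pool quantities refer to $[j]$. Derivatives of maxima and absolute values are upper right derivatives.

### C.1 Boundedness

Let $Y=\max_j\sqrt v\,|y_j|/C_j$ and $U=\max_j|u_j|/C_j$. Since $g\ge\sqrt v$, the quantity $(Y-1)_+$ is nonincreasing and decays exponentially. Since $a\ge v$,
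$$\frac{\dot g_k}{g_k}\le\frac{Sv_kU^2}{2\theta_ka_k},\qquad\theta_k\dot a_k\le-a_k+v_k(1+SU^2).\tag{15}$$
At an index attaining $U$, we have $U\le gY/\sqrt v$ and
$$\dot u_j=\frac{\dot g}gu_j+\frac g{\tau_j}(c_j-u_j)-\frac{\ell_j}{\tau_j}u_j.$$
Therefore, whenever $U\ge1$,
$$\dot U\le\frac U{\min_k\theta_k}\Big(\frac{SY^2}2-\frac{U-1}{\epsilon Y}\Big).\tag{16}$$
For every value of $\epsilon$, responses are thus bounded and $\limsup U\le1+\epsilon S/2$. These estimates are uniform over inputs and compact sets of initial states.

Now assume $\epsilon(1+S)\le\frac12$, and put
$$\mathcal K=\{Y\le1.1,\quad U\le\sqrt2,\quad v\le a\le(1+2S)v\}.$$
This set is invariant by (15) and (16), because $1.1^3/4<\sqrt2-1$. It is uniformly absorbing because $\limsup U\le5/4$. Inside $\mathcal K$,
$$\frac{\tau_j\dot g}{g^2}\le\epsilon S,\qquad\frac{\tau_j}{\theta_kg}\le\epsilon\quad\text{for all }j,k.\tag{17}$$

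### C.2 Proof of Theorem 5.1

Put $\rho_k=\delta g_k/g_k$ and $\eta_j=\delta u_j=g\xi_j+u_j\rho_{[j]}$. The linearized equations are
$$\tau_j\dot\xi_j=-\eta_j-\ell_j\xi_j,\qquad\theta_k\frac d{dt}(a_k\rho_k)=-a_k\rho_k+\sum_jW_{kj}u_j\eta_j.\tag{18}$$
They give
$$\begin{aligned}\theta_k\frac d{dt}(a_k\rho_k^2)&=-(a_k+v_k)\rho_k^2+\sum_jW_{kj}(2\rho_ku_j\eta_j-\rho_k^2u_j^2)\\&\le-a_k\rho_k^2+\sum_jW_{kj}\eta_j^2,\\[4pt]\frac d{dt}(\tau_jg\xi_j^2)&\le\tau_j\dot g\xi_j^2-2g\xi_j\eta_j=u_j^2\rho_{[j]}^2-\eta_j^2-(g^2-\tau_j\dot g)\xi_j^2.\end{aligned}$$
Multiply the second inequality by $W_{kj}$, sum over $j$, and add the first. The terms $\eta_j^2$ cancel. By (17), $g^2-\tau_j\dot g\ge\tau_jg/\theta_k$, and by (7), $u_j^2\rho_{[j]}^2\le y_j^2H_{[j]}$. This proves (8).

Let $V=\max_kH_k/a_k$ and $\gamma=1/\big(2(1+2S)\max_k\theta_k\big)$. At a maximizing index, (8) and the equation for $a_k$ give
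$$\theta_ka_k\frac d{dt}\frac{H_k}{a_k}=\theta_k(\dot H_k-V\dot a_k)\le-v_kV.$$
Hence $\dot V\le-2\gamma V$. A perturbation of norm one at time $s$ has $V(s)\le1+\epsilon S\le3/2$. It follows that $|\rho_k(t)|\le\sqrt{3/2}\,e^{-\gamma(t-s)}$.

Finally, put $\chi_j=e^{\gamma(t-s)}g|\xi_j|/C_j$. Using (17), (18), $U\le\sqrt2$ and $\gamma\tau_j/g\le\epsilon$,
$$\dot\chi_j\le\frac g{\tau_j}\big[-(1-\epsilon S-\epsilon)\chi_j+\sqrt3\big].$$
Thus $\chi_j\le2\sqrt3<4$. The perturbation norm is uniformly equivalent to the Euclidean norm on $\mathcal K$, and entry times are uniform, so reliability follows. ∎

### C.3 Proof of Theorem 5.2(a)

For one pool with weights $w_j$, take $V=\rho^2+(\theta g)^{-1}\sum_jw_j\tau_j\xi_j^2$. Equation (18) gives exactly
$$\theta\dot V=-\frac{2v}a\rho^2-\sum_jw_j\Big(2+\frac{\tau_j\dot g}{g^2}\Big)\xi_j^2.$$
Moreover,
$$\frac{\dot g}{g^2}\ge-\frac{1-v/g^2}{2\theta g}\ge-\frac1{3\sqrt3\,\theta\sqrt v}.$$
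Each bracket is therefore at least $2-\epsilon/(3\sqrt3)>0$. Responses are bounded by Section C.1, so $V$ decays exponentially. ∎

### C.4 Proof of Theorem 5.2(b)

Write $(u,\xi,\eta)=\sqrt\theta\,(\hat u,\hat\xi,\hat\eta)$, and let $k'$ be the index other than $k$. On a fixed time interval, as $\theta\to\infty$, the equations become
$$\dot a_k=\hat u_{k'}^2,\qquad\frac{d\hat\xi_k}{dt}=-\hat\eta_k,\qquad\frac d{dt}(a_k\rho_k)=\hat u_{k'}\hat\eta_{k'},\qquad\hat\eta_k=g_k\hat\xi_k+\hat u_k\rho_k.$$
A *flash* of neuron $k$ is the pulse $\hat u_k=\sqrt{q/\delta}$ of duration $\delta\to0$. In the limit, it adds $q$ to $a_{k'}$ and $q\rho_k$ to $a_{k'}\rho_{k'}$, and changes nothing else.

Set $G=1600$ and $b=1-e^{-1}$. Start from $a=(1,1)$, $\hat\xi=0$ and $\rho=\rho^0\ge0$, and apply the following cycle. Unmentioned components of $\hat u$ are zero.

1. Set $\hat u_1=1$ for unit time. Then $a_2=2$ and $\hat\xi_1=-b\rho_1^0$.
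2. Flash neuron 2 to raise $a_1$ to $G^2$.
3. Set $\hat u_1=-\sqrt G$ for time $1/G$. Here $\hat\eta_1=-(Gb\rho_1^0+\sqrt G\rho_1)e^{-Gt}$. At the end, $a_2=3$ and $\rho_2\ge b^2\sqrt G\,\rho_1^0/3$.
4. Flash neuron 2 to raise $a_1$ to $2G^2$, which gives $\rho_1\ge b^2\sqrt G\,\rho_1^0/6$. Then flash neuron 1 to raise $a_2$ to $2G^2$.
5. In the exact equations, set $u=0$ for time $\theta\log(4G^2-1)$. This restores $a=(1,1)$ and multiplies $\rho$ by $2G^2/(4G^2-1)>1/2$. It erases $\hat\xi$ as $\theta\to\infty$.

Each step keeps $\rho$ nonnegative. The limiting period matrix therefore has zero $\hat\xi$ rows, and a nonnegative $\rho$ block whose first diagonal entry is at least $b^2\sqrt G/12>1.3$. Its spectral radius exceeds one.

Transition matrices depend continuously on their coefficients in $L^1$. We can thus fix a short flash duration, and then approximate steps 1–4 in $L^2$ by a smooth compactly supported $\hat u$, keeping the spectral radius above one. Now let $\theta$ be large. The period map for $a$ is an affine contraction with factor near $1/(4G^2-1)$, so its fixed point is near $(1,1)$. The resulting periodic response is unstable. Its input is $c=\dot y+u$, with $y=\sqrt\theta\,\hat u/g$, and is therefore $O(\sqrt\theta)$. ∎

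## Appendix D: Classification of recurrent weights

### D.1 Sufficiency

Assume conditions 1–4 of Theorem 6.1. Join neurons $i,j$ when $R_{ij}\ne0$. Each connected component has one pool and one time constant. By condition 3, the ratio $W_{ki}/W_{kj}$ is independent of $k$ within a component. Every pool therefore sees that component only through a multiple of $g^2\sum_jq_jy_j^2$, where $q_j=W_{1j}$.

The matrix $D(\sqrt q)RD(\sqrt q)^{-1}$ is symmetric. Rescale $y$ by $\sqrt q$ and diagonalize orthogonally within each component. This preserves the form of (2) and makes $R$ diagonal, with entries $\lambda_j\in(0,1]$. Dividing the $j$th equation by $\lambda_j$ gives (14), with time constant $\tau_j/\lambda_j$, leak $(1-\lambda_j)/\lambda_j$ and bounded input. Appendix C applies once $\min_k\theta_k$ is large.

### D.2 An instability criterion

Assume here that $R$ is invertible, and let $E$ be the $n\times m$ matrix with $(E\rho)_j=\rho_{[j]}$. Take a smooth vector function $f(s)$ of period $L$, with $z=\langle|f|^p\rangle>0$. Define
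$$\alpha=Wz,\qquad\Gamma=D(E\alpha^{1/p}),\qquad A=D(\tau)^{-1}\Gamma^2R\,\Gamma^{-1},\qquad P=D(\alpha)^{-1}WD(z)E.$$
Take $L$ small enough that $I-e^{-LA}$ is invertible. For constant $\rho$, let $\chi_\rho$ be the periodic solution of
$$\chi'=-A\chi-D(Af)E\rho,\tag{19}$$
and define the $m\times m$ matrix $\Delta$ by $\Delta\rho=D(\alpha)^{-1}W\langle D(\phi(f))\chi_\rho\rangle$.

**Lemma D.1.** *Suppose that $A$ has an eigenvalue with negative real part, or that $\det(I-P-\Delta)<0$. Then for every $\theta_0>0$ there is an amplitude at which (2) explodes whenever $\min_k\theta_k\ge\theta_0$.*

*Proof.* Prescribe $u(t)=\Lambda f(\Lambda t)$, let $a$ be the periodic solution of the pool equation, and set $y_j=u_j/g_{[j]}$. For fixed $\Lambda$, the required input is bounded uniformly over $\theta_k\ge\theta_0$. As $\Lambda\to\infty$, we have $a/\Lambda^p\to\alpha$ and $y\to\Gamma^{-1}f$, uniformly in time and in these $\theta_k$.

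Use the variables $s=\Lambda t$, $\chi=\Gamma\xi$ and $\rho=\delta a/(p\Lambda^p\alpha)$. Up to coefficients that tend uniformly to zero, the linearization consists of (19) and
$$\Lambda D(\theta)\rho'=-\rho+D(\alpha)^{-1}WD(\phi(f))\big(\chi+D(f)E\rho\big).$$
Its period matrix $M$ tends to a block triangular matrix with diagonal blocks $e^{-LA}$ and $I$. This settles the first case.

If $A$ has no eigenvalue with negative real part, then $\det(I-e^{-LA})>0$. Extract the factor $1/(\Lambda\theta_k)$ from each $\rho$ row of $I-M$, and take the Schur complement of the $\chi$ block. This gives
$$\det(I-M)\prod_k\frac{\Lambda\theta_k}L\longrightarrow\det(I-e^{-LA})\det(I-P-\Delta)<0,$$
uniformly over $\theta_k\ge\theta_0$. For a fixed large $\Lambda$, the matrix $M$ thus has a real eigenvalue greater than one. ∎

The matrix $P$ is positive and stochastic. If $\pi$ is its stationary distribution, then $\operatorname{adj}(I-P)=\kappa\mathbf 1\pi^\top$ with $\kappa>0$. For fixed $z$, it follows that
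$$\det(I-P-\Delta)=-\kappa\,\pi^\top\Delta\mathbf 1+O(\|\Delta\|^2).\tag{20}$$

### D.3 Necessity

Suppose that the explosion conclusion of Theorem 6.1 fails for some $\theta_0$. We derive conditions 1–4.

*Invertibility.* If $R\zeta=0$ with $\zeta\ne0$, then $y=c=\zeta$ solves the principal equations for every $a(t)$. Perturbations of $a$ alone obey
$$D(\theta)\,\delta\dot a=\big(WD(|\zeta|^p)E-I\big)\delta a.$$
After scaling up $\zeta$, this matrix has nonnegative off-diagonal entries and a positive diagonal entry. It gives exponential growth for every $\theta$. Hence $R$ is invertible, and neither alternative of Lemma D.1 can occur.

*The exponent.* Suppose $p\ne2$. Take $f(s)=\psi(s/L)\mathbf 1$ with $\psi$ from Lemma B.1, so that $z=\mathbf 1$. As $L\to0$, variation of constants in (19) gives
$$\Delta\to-\langle\psi\rangle\langle\phi(\psi)\rangle\,\Delta_0,\qquad\Delta_0=D(\alpha)^{-1}WA^{-1}D(A\mathbf 1)E.$$
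The matrix $\Delta_0$ does not depend on $\psi$, and $\Delta_0\mathbf 1=\mathbf 1$. Choose the product of averages negative and small, and then $L$ small. The determinant (20) is negative, a contradiction. So $p=2$.

*Symmetry.* Fix any $z>0$. Take $f=\sqrt2\operatorname{Re}(\zeta e^{\mathrm i\Omega s})$ with $|\zeta_j|^2=z_j$, and let $\Omega\to\infty$. Then $\Delta=O(1/\Omega)$, and the complex amplitude of $\chi_{\mathbf 1}$ is $-(\mathrm i\Omega+A)^{-1}A\zeta$. With $d=W^\top(\pi/\alpha)>0$, we obtain
$$\pi^\top\Delta\mathbf 1=-\Omega^{-1}\operatorname{Im}\big(\zeta^*D(d)A\zeta\big)+O(\Omega^{-2}).$$
Conjugating $\zeta$ reverses the leading term. By (20), that term must vanish for every choice of phases, so $D(d)A$ is symmetric. Equivalently,
$$\frac{d_i\,\alpha_{[i]}^{3/2}}{\tau_i}R_{ij}=\frac{d_j\,\alpha_{[j]}^{3/2}}{\tau_j}R_{ji}\qquad\text{for all }z>0.\tag{21}$$

Each $d_i$ is a rational function of $z$. If $R_{ij}\ne0$, then (21) makes $(\alpha_{[i]}/\alpha_{[j]})^3$ the square of a rational function. By unique factorization, the linear forms $\alpha_{[i]}$ and $\alpha_{[j]}$ are proportional. Thus $[i]=[j]$, which is condition 2.

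Equation (21) now reads $d_iR_{ij}=d_jR_{ji}$. Given a pool $k$, choose a neuron $r$ with $[r]=k$ and let $z\to e_r$. Then $P\to\mathbf 1e_k^\top$, so $\pi\to e_k$ and $d_j\to W_{kj}/W_{kr}$. This proves condition 3.

*Positivity.* By condition 3 and invertibility, the eigenvalues of $R$ are real and nonzero. By condition 2, each pool block of $A$ is a positive multiple of the corresponding block of $R$. A negative eigenvalue would give the first alternative of Lemma D.1. This proves condition 4 and completes the proof of Theorem 6.1. ∎
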